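# Distributed Compressive Sensing: Same-Sign Signal Ensembles Need an Iterated-Logarithmic Number of Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed compressive sensing, each of $L$ sensors takes $M$ measurements of its own signal of length $N$, and the signals are jointly $K$-sparse. Recovering every such ensemble requires $M\ge 2K$, however many sensors there are.

We show that this threshold drops to $M=K$ when the signals have the same signs, and we determine how many sensors are then needed. For fixed $K$ and every $M$ with $K\le M<2K$, the minimum over all sensing matrices has the order of the $h$-times iterated logarithm of $N$, where $h=\lceil M/(2K-M)\rceil$. Gaussian matrices need order $\log N$ sensors throughout this range, so they are order-optimal only at $M=K$. The results concern noiseless measurements and put no restriction on the magnitudes of the signals.

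## 1. Introduction

### 1.1 Background & Related Works

Distributed compressive sensing (DCS) [1] observes an ensemble $X=[x^1,\dots,x^L]\in\mathbb R^{N\times L}$ through
$$y^i=\Phi^ix^i,\qquad \Phi^i\in\mathbb R^{M\times N},\quad i=1,\dots,L.\tag{1}$$
The ensemble is jointly $K$-sparse if the union of the supports has at most $K$ elements.

Additional sensors help when the ensemble is random, or is fixed before the matrices are drawn. Then $M=K+1$ suffices for large $L$ [1, 2], and efficient solvers benefit from diversity of the matrices [3]. The support alone can be found with $M<K$. When the nonzero entries have comparable magnitudes and $\log N\lesssim M<K/2$, this takes order $(K/M)^2\log N$ Gaussian sensors [4].

Additional sensors do not help when one set of matrices must recover all ensembles. If $M<2K$, every $\Phi^i$ has a kernel vector supported on the first $2K$ indices. Cutting these vectors in half gives two jointly $K$-sparse ensembles with equal measurements. With a common matrix the threshold can be lowered by assuming that $X$ has large rank [5], but this excludes sensors that see the same signal.

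Hsieh, Liang, Lu and Pei [6] studied (1) for signals that resemble each other. They singled out the case
$$\operatorname{sign}(x^1)=\dots=\operatorname{sign}(x^L)\tag{2}$$
and found that a modified simultaneous orthogonal matching pursuit performs much better on it. Their guarantees are stated in terms of restricted isometry constants and Euclidean distances between the signals. Sign agreement also underlies the cooperative Lasso [7].

### 1.2 Motivation

The observation in [6] raises a question: what is assumption (2) worth by itself? It holds, for example, when the sensors see one spectrum through unknown positive gains that vary from bin to bin. It bounds neither the distances between the signals nor the rank of $X$, and it leaves $K$ free parameters per sensor. If all sensors share one matrix, the threshold under (2) is still $2K$. Any gain must therefore come from combining common signs with different matrices.

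### 1.3 Contributions

We determine, up to factors depending on $K$, the least number of sensors that recover all ensembles satisfying (2), for every $M$. The lower bound holds for arbitrary matrices, even if all nonzero entries of the signals are positive. To our knowledge, no uniform guarantee with $M<2K$ was known under (2) alone.

The closest results we know concern families of linear orders. They give the rate $\log N$ for the separation dimension of a complete graph [8], and the rates $\log\log N$ [9] and $\sqrt{\log N}$ [10] for partial shattering. Corollary 1 extends the first of these from the line to higher dimensions. A tower height given by a rounded quotient also appears in a different, non-geometric Ramsey problem [11].

The proofs build on several known ideas.

- The Gaussian bound uses Wendel's theorem [12], which Donoho and Tanner [13] applied to a single nonnegative signal.
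- The construction uses stepping-up on a binary tree [14, 9], which has earlier geometric versions [15], and the Lawrence–Weinberg union [16]. The additional step is a gluing lemma that makes their savings in rank add up without loss.
- The lower bound extends the same-type lemmas of Bárány and Valtr [17] and of Bukh and Hubard [18] from cardinality to subadditive set functions. We then apply it to a Ramsey-type coloring number.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$, and assume $N\ge2K$. We write $\log$ for the base-2 logarithm and $\log^{(h)}$ for its $h$-fold iterate, with $\log^{(0)}n=n$. Entries of a vector are $g[a]$. Subscripts select entries of a vector or columns of a matrix. We set $\operatorname{sign}(0)=0$.

A *same-sign ensemble* is a jointly $K$-sparse ensemble satisfying (2). It is *positive* if it has no negative entry. A *design* $(\Phi^1,\dots,\Phi^L)$ *identifies* a class of ensembles if (1) is injective on that class. Let $L_\pm$ and $L_+$ be the least $L$ for which some design identifies the same-sign and the positive ensembles, respectively. Clearly $L_+\le L_\pm$.

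A matrix with $r$ rows and at least $r$ columns has *full spark* if every $r$ columns are independent. A *pattern* on a set $U$ of column indices is a vector $\tau\in\{0,\pm1\}^U$. A matrix $W$ *realizes* $\tau$ if some $g=W^T\xi$ satisfies $\operatorname{sign}(g_U)=\tau$. It does so *regularly* if, in addition, its columns at the zeros of $\tau$ are independent. Regularity is automatic when $W$ has full spark and $\tau\neq0$.

We use the following fact repeatedly.

**(S)** If $W$ realizes $\tau$ regularly, then so does every matrix $W'$ sufficiently close to $W$.

To see this, project $\xi$ onto the orthogonal complement of the columns of $W'$ at the zeros of $\tau$. The projection tends to $\xi$ as $W'\to W$.

## 3. Main Results

If $M\ge2K$, one full-spark matrix suffices. In a design that identifies the positive ensembles, every $K$ columns of every $\Phi^i$ are independent, since otherwise a small kernel vector could be added to $x^i$. Thus $M<K$ is impossible. From now on,
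$$K\le M<2K,\qquad c=2K-M,\qquad h=\lceil M/c\rceil .$$

Given an identifying design, the following procedure recovers the ensemble.

1. Enumerate the sets $S\subset[N]$ of size $K$.
2. For each $S$, solve the systems $\Phi^i_Sx^i_S=y^i$.
3. Output the solutions if they all exist and have the same sign vector.

We first explain informally where $h$ comes from. Recovery fails if all $L$ kernels contain vectors with one common sign vector supported on $2K$ indices. Split these indices into $c$ groups, with alternating signs inside each group. When $L\ll\log^{(k)}N$, a Ramsey argument finds a group of $k+1$ indices that uses up $k$ dimensions at every sensor. The groups together then use up $2K-c=M$ dimensions, and the most even split has largest $k$ equal to $h$.

The following three theorems are proved in the Appendix.

**Theorem 1.** *Let the $\Phi^i$ have independent standard normal entries, and put $p=\min\{1/2,\ e^{-(M-K)^2/K}\}$.*

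*(a) The design identifies the same-sign ensembles with probability at least $1-(2eN/K)^{2K}p^L$.*

*(b) It identifies the positive ensembles with probability at most $\exp(-\lfloor N/(2K)\rfloor\,4^{-KL})$.*

**Theorem 2.** *There is a constant $C_K$ such that $L_\pm\le C_K\log^{(h)}N$ for all sufficiently large $N$.*

**Theorem 3.** *There is a constant $\kappa_K>0$ such that $L_+\ge\kappa_K\log^{(h)}N$ for all sufficiently large $N$.*

First, by Theorem 1, about $2K\log(2eN/K)$ Gaussian sensors suffice at $M=K$, and $K$ measurements would be needed even if the support were known. For fixed $K$, however, Gaussian designs need order $\log N$ sensors for every $M<2K$.

Second, Theorems 2 and 3 give
$$L_+,\ L_\pm=\Theta_K\big(\log^{(h)}N\big).$$
The order changes exactly when $M/K$ moves past one of the values $2j/(j+1)=1,\frac43,\frac32,\frac85,\dots$. The result also has a geometric form.

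**Corollary 1.** *Let $K\le d\le2K-2$. Consider families of maps $[N]\to\mathbb R^d$ such that every two disjoint $K$-sets have disjoint convex hulls under at least one map. The least size of such a family is $\Theta_K(\log^{(h)}N)$, where $h=\lceil (d+1)/(2K-d-1)\rceil$.*

*Proof.* Put $M=d+1$. The matrices built for Theorem 2 have a row of ones, and together they realize every nowhere-zero pattern on $2K$ indices. Their other rows give the required maps. Conversely, append a row of ones to each map and apply statement $(*)$ in the proof of Theorem 3. ∎

Finally, equal supports alone do not give these rates.

**Corollary 2.** *Suppose a design with $M<2K$ identifies all $K$-sparse ensembles whose signals have equal supports and arbitrary signs. Then $M>K$ and $L=\Omega_K(\log\log N)$.*

*Proof.* Suppose that on some $2K$ indices the columns of each $\Phi^i$ are in general position in their span. Then each kernel contains a vector supported exactly on these indices, and cutting these vectors in half contradicts identification. For $M=K$, any $2K$ indices have this property. In general, $L$ applications of Lemma 7 provide such indices unless $N^{(M!)^{-L}}<2K$. ∎

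## 4. Examples

We illustrate the theorems by direct calculation; no simulations were run. The table lists $h$. A dash means that one sensor suffices.

| | $M=K$ | $M=K+1$ | $M=K+2$ | $M=K+3$ | $M=K+4$ |
|---|---|---|---|---|---|
| $K=2$ | 1 | 3 | – | – | – |
| $K=3$ | 1 | 2 | 5 | – | – |
| $K=4$ | 1 | 2 | 3 | 7 | – |
| $K=5$ | 1 | 2 | 3 | 4 | 9 |

For $K=2$, a third measurement reduces the number of sensors from order $\log N$ to order $\log\log\log N$. By Corollary 1, the latter is also the number of straight-line drawings of the complete graph needed so that no two vertex-disjoint edges meet in all of them.

Theorem 1 also applies when $K$ grows. For $N=2K$ and $M=3K/2$, twenty Gaussian sensors fail with probability at most $e^{(2\ln(4e)-5)K}<e^{-0.22K}$.

We make no claim of robustness to noise. The matrices of Theorem 2 need high precision, and this is unavoidable. If the entries have $b$ bits, then $bML\ge\log N$, because no two indices may have identical columns at all sensors. The optimal dependence on $K$, and decoding in time polynomial in both $K$ and $N$, are left open.

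## 5. Appendix

### Proof of Theorem 1

A *test* is a pattern on a subset of $[N]$ with $K-d$ zeros and $2d$ nonzero entries, for some $1\le d\le K$.

**Lemma 1.** *If all $\Phi^i$ have full spark and every test is realized by some $\Phi^i$, then the design identifies the same-sign ensembles.*

*Proof.* Let $X$ and $\tilde X$ have equal measurements and sign vectors $\sigma$ and $\tilde\sigma$. If $\sigma=\tilde\sigma$, full spark gives $X=\tilde X$.

Otherwise let $T=\{a:\sigma[a]=\tilde\sigma[a]\ne0\}$ and $D=\{a:\sigma[a]\ne\tilde\sigma[a]\}$. Since $2|T|+|D|\le2K$, the pattern $\operatorname{sign}(\sigma-\tilde\sigma)$ on $T\cup D$ extends to a test by adding nonzero entries at other indices. Let $g$ in the row space of $\Phi^i$ realize this test. The vector $x^i-\tilde x^i$ vanishes outside $T\cup D$ and has the sign of $\sigma-\tilde\sigma$ on $D$. Hence $\langle g,x^i-\tilde x^i\rangle>0$, which is impossible for a kernel vector. ∎

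Wendel's theorem [12] states that, for $n$ independent standard normal vectors in $\mathbb R^r$, some linear functional is positive on all of them with probability $\Pr[\mathrm{Bin}(n-1,\frac12)<r]$.

Fix a test and put $s=M-K$. Project its $2d$ signed columns onto the orthogonal complement of its $K-d$ zero columns. This complement has dimension $d+s$, so one sensor fails to realize the test with probability
$$\Pr[\mathrm{Bin}(2d-1,\tfrac12)\ge d+s]\le p,$$
by symmetry and Hoeffding's inequality.

A test is determined by two sign vectors with $K$ nonzero entries each: both equal $1$ on its zeros, and each copies half of its signs. So there are at most $(2^K\binom NK)^2\le(2eN/K)^{2K}$ tests. The union bound and Lemma 1 give (a).

For (b), take $\lfloor N/(2K)\rfloor$ disjoint sets of $2K$ indices. On each set, each $\Phi^i$ almost surely has a kernel vector without zero entries. By sign symmetry of the columns, with probability at least $4^{-K}$ it has one whose first $K$ entries are positive and whose last $K$ entries are negative. If this happens at all sensors, the positive and negative parts of these vectors form two positive ensembles with equal measurements. Independence over sensors and sets gives (b). ∎

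### Proof of Theorem 2

The case $M=K$ follows from Theorem 1. Assume $M>K$, so that $h\ge2$.

In the complete binary tree of height $B$, the *leaves* are the binary strings of length $B$ and the *nodes* are the shorter strings. The depth of a node is its length $|u|$. We order leaves and nodes from left to right, placing each node between its two subtrees. Write $a\wedge b$ for the longest common prefix.

The *skeleton* of leaves $a_0<\dots<a_m$ is the sequence $U=(u_1,\dots,u_m)$ with $u_k=a_{k-1}\wedge a_k$. We have $u_1<\dots<u_m$. Consecutive nodes $u_k,u_{k+1}$ are distinct prefixes of $a_k$, so their depths differ.

Call $u_k$ a *fork* if $1<k<m$ and it is shallower than both of its neighbors. No two consecutive nodes are forks. A pattern on $U$ is *admissible* if it vanishes exactly at the forks. A family of matrices *serves* $U$ if every admissible pattern on $U$ is realized by some member.

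Under the prefix relation, the $a_k$ and $u_k$ themselves form a binary tree, in which the parent of a leaf is the deeper of its neighbors in $U$. The forks are the nodes with no leaf child. Call a node with two leaf children a *cherry*, and let $Z$ be the set of left leaves of cherries.

**Lemma 2 (Lifting).** *To every full-spark $r$-row matrix $V$ indexed by the nodes, one can assign a full-spark $(r+1)$-row matrix $\Lambda V$ indexed by the leaves, with a row of ones, such that the following holds. For every pattern $\sigma$ on leaves $a_0<\dots<a_m$ with no zeros outside $Z$, there is an admissible pattern $\tau$ on their skeleton, independent of $V$, such that $\Lambda V$ realizes $\sigma$ whenever $V$ realizes $\tau$.*

*Proof.* Let column $a$ of $\Lambda V$ be $(1;p_a)$, where
$$p_a=\sum_{u:\ u1\text{ is a prefix of }a}\epsilon^{|u|}V_u .$$
For $a<b$ and $u=a\wedge b$,
$$\epsilon^{-|u|}(p_b-p_a)\to V_u\qquad(\epsilon\to0^+).\tag{3}$$
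Only finitely many conditions will be imposed, so one small $\epsilon$ satisfies them all. Subtracting consecutive columns shows that the minor on $r+1$ leaves with skeleton $U$ equals $\epsilon^{\sum_k|u_k|}(\det V_U+o(1))$. Thus $\Lambda V$ has full spark.

Now fix $\sigma$. To each node $u$ of the skeleton we assign two of the given leaves $a<b$ with $a\wedge b=u$.

- If $u$ is a fork, take the last member of $Z$ in its left subtree and the first in its right subtree. Put $\tau[u]=0$. These pairs are exactly the consecutive pairs of $Z$.
- Otherwise $u$ has exactly one leaf child outside $Z$. Pair it with a member of $Z$ in the other subtree. Put $\tau[u]=\sigma[b]$ if this child is $b$, and $\tau[u]=-\sigma[a]$ if it is $a$. Every leaf outside $Z$ occurs in this way.

If $V$ realizes $\tau$, then (3) and (S) give $\xi$ with $\operatorname{sign}\langle\xi,p_b-p_a\rangle=\tau[u]$ for all assigned pairs. Fix $z\in Z$. The row-space vector $f[a]=\langle\xi,p_a-p_z\rangle$ vanishes on $Z$ and has the signs of $\sigma$ on the other given leaves. Since $f\ne0$, the columns at $Z$ are independent. A small change of $f$ within the row space therefore gives any prescribed signs or zeros on $Z$. ∎

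**Lemma 3 (Stacking).** *Let $V^1,\dots,V^c$ be full-spark matrices indexed by $[n]$, with at most $n$ rows in total. For $-\infty=\theta_0<\theta_1<\dots<\theta_c=\infty$, let $W_\theta$ be $[V^1;\dots;V^c]$ with block $j$ of column $e$ replaced by zero unless $\theta_{j-1}\le e\le\theta_j$. There is a full-spark matrix $V^1*\dots*V^c$ of the same size that realizes every pattern regularly realized by some $W_\theta$.*

*Proof.* Let block $j$ of column $e$ be $t^{je}V^j_e$, with $t$ large. Expand a maximal minor along the row blocks. The highest power of $t$ comes from the unique assignment of columns to blocks in increasing order. Its coefficient is a product of nonzero minors, which gives full spark.

Given $\theta$, divide block $j$ by $t^{\theta_1+\dots+\theta_{j-1}}$. In column $e$, the exponent now changes by $e-\theta_j$ from block $j$ to block $j+1$. It is therefore maximal exactly for those $j$ with $\theta_{j-1}\le e\le\theta_j$. After each column is divided by its highest power of $t$, the matrix tends to $W_\theta$. Positive scalings preserve realized patterns, so (S) applies. There are finitely many patterns, so one $t$ works for all of them. ∎

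Lemma 3 applies to any number of blocks and any linearly ordered index set. Below, $B$ is sufficiently large in terms of the lengths of the skeletons.

**Lemma 4.** *For $m\ge3$, there is a family of at most $m$ full-spark $(m-1)$-row matrices that serves every skeleton of length $m$ containing a fork.*

*Proof.* Let $Q_r$ be an $r$-row Vandermonde matrix on the nodes, with generators increasing from left to right. On any $r+1$ nodes, its kernel is spanned by a vector whose signs alternate from left to right. Let $\prec$ be a linear order on the nodes in which shallower nodes come first. Take $G_0=Q_{m-1}$ and $G_k=Q_k*Q_{m-1-k}$ for $1\le k\le m-2$, stacked with respect to $\prec$.

Let $\tau$ be admissible on $U$, and let $u$ be a fork with neighbors $v,v'$. Then $u\prec v,v'$, and $\tau[v],\tau[v']\ne0$. Let $U^k$ be $U$ without its first $k$ nodes under $\prec$, and let $\lambda^k$ span the kernel of $Q_{m-1-k}$ on $U^k$.

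Suppose $u$ is the $\ell$th node of $U$ under $\prec$, so $\ell\le m-2$. Then $\lambda^{\ell-1}$ has equal signs at $v$ and $v'$, while $\lambda^{\ell}$ has opposite signs there. Hence, for one $k\in\{\ell-1,\ell\}$, the numbers $\tau[v]\lambda^k[v]$ and $\tau[v']\lambda^k[v']$ have opposite signs. Some vector with the signs of $\tau$ on $U^k$ is then orthogonal to $\lambda^k$. That is, $Q_{m-1-k}$ realizes $\tau$ on $U^k$, and it does so regularly.

If $k=0$ we are done. Otherwise $Q_k$ is invertible on the $k$ removed nodes. With $\theta_1$ strictly between the two groups of nodes, $W_\theta$ is block diagonal on $U$ and realizes $\tau$ regularly. So $G_k$ realizes $\tau$. ∎

Define $q_2(B)=B$ and $q_m(B)=q_{m-1}(\lceil\log B\rceil)$.

**Lemma 5.** *Let $m\ge2$. To each $\omega\in\{\pm1\}^{q_m(B)}$ one can assign a family $\mathcal F_m(\omega)$ of at most $m^2$ full-spark $(m-1)$-row matrices, and to each skeleton $U$ of length $m$ two distinct labels $\alpha,\beta\in[q_m(B)]$, such that $\mathcal F_m(\omega)$ serves $U$ whenever $\omega[\alpha]\ne\omega[\beta]$.*

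*Proof.* For $m=2$, take the one-row matrices $u\mapsto1$ and $u\mapsto\omega[|u|+1]$, with labels $|u_1|+1$ and $|u_2|+1$.

For $m\ge3$, identify the depths $0,\dots,B-1$ with distinct leaves of a tree of height $\lceil\log B\rceil$, and apply induction to that tree. For each $V\in\mathcal F_{m-1}(\omega)$, form the matrix whose column at a node $u$ of the original tree is $(\Lambda V)_{|u|}$. Perturb it slightly to obtain full spark. By (S), it keeps all its nowhere-zero patterns. These matrices and those of Lemma 4 form $\mathcal F_m(\omega)$, whose size is at most $(m-1)^2+m\le m^2$.

If $U$ has a fork, any labels will do. If it has none, its depths first increase and then decrease. All its nodes are then prefixes of the deepest one, so they have $m$ distinct depths. In the smaller tree these depths have a skeleton $U'$ of length $m-1$, and we give $U$ the labels of $U'$. Admissible patterns on $U$ have no zeros. By Lemma 2, they are all realized whenever $\mathcal F_{m-1}(\omega)$ serves $U'$. ∎

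Lemma 5 saves one row. The next lemma adds up $c$ such savings.

**Lemma 6 (Gluing).** *Cut a skeleton $U$ into consecutive blocks $U_1,\dots,U_c$ of length at least two; each block is itself a skeleton. If a family $\mathcal F_j$ of full-spark matrices serves $U_j$ for each $j$, then the matrices $V^1*\dots*V^c$ with $V^j\in\mathcal F_j$, stacked in the left-to-right order, serve $U$.*

*Proof.* Let $\tau$ be admissible on $U$. The forks of $U_j$ are the forks of $U$ interior to that block. Every other fork of $U$ is next to exactly one cut, and we call it a *cut fork*. Each cut has at most one cut fork.

Process the blocks so that a block containing a cut fork comes after the block across that cut. Such an order exists, because the constraints orient some edges of a path.

For block $j$, choose $V^j\in\mathcal F_j$ and $g^j=(V^j)^T\xi^j$ realizing the following admissible pattern on $U_j$. It agrees with $\tau$, except that at a cut fork $u\in U_j$ it equals $-\operatorname{sign}g^{j'}[u]$, where $j'$ is the block across the cut. By full spark, we can perturb $\xi^j$ so that $g^j$ vanishes at no node other than the forks of $U_j$. The signs requested of later blocks are therefore nonzero.

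Rescale $\xi^2,\dots,\xi^c$ successively by positive factors so that $g^j[u]+g^{j+1}[u]=0$ whenever the $j$th cut has a cut fork $u$. Place $\theta_j$ at this fork if it exists, and strictly between the two blocks otherwise. Then $(\xi^1;\dots;\xi^c)$ realizes $\tau$ in $W_\theta$.

To check regularity, take a linear dependence among the fork columns of $W_\theta$. Applying $\xi^1$ to the first row block shows that the coefficient of the cut fork at the first cut, if there is one, is zero. Applying $\xi^2,\xi^3,\dots$ in turn eliminates the other cut forks. What remains in block $j$ is a dependence among columns of $V^j$ at zeros of $g^j$, and it is trivial by full spark. Lemma 3 finishes the proof. ∎

We can now build the design. Since $ch\le M+c-1=2K-1$, we may write
$$2K-1=m_1+\dots+m_c,\qquad m_j\ge h.$$
Let $B=\lceil\log N\rceil+1$ and $q=\max_jq_{m_j}(B)=O(\log^{(h-1)}N)$.

Draw $R$ independent uniform tuples $(\omega_1,\dots,\omega_c)$ with $\omega_j\in\{\pm1\}^{q_{m_j}(B)}$. Given $c$ pairs of distinct labels $(\alpha_j,\beta_j)$, one tuple satisfies $\omega_j[\alpha_j]\ne\omega_j[\beta_j]$ for all $j$ with probability $2^{-c}$. There are at most $q^{2c}$ choices of the pairs, and $q^{2c}(1-2^{-c})^R<1$ for some $R=O_K(\log q)$. Fix $R$ tuples that cover every choice.

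For each of these tuples take all matrices
$$\Lambda(V^1*\dots*V^c),\qquad V^j\in\mathcal F_{m_j}(\omega_j).$$
They have full spark and $1+\sum_j(m_j-1)=M$ rows. Their number is at most $R\prod_jm_j^2=O_K(\log^{(h)}N)$. By Lemmas 5, 6 and 2, together they realize every pattern on $2K$ leaves whose zeros lie in $Z$.

Identify $[N]$ with $N$ leaves ending in $0$, and let the $\Phi^i$ be the restrictions of these matrices to $[N]$. Given a test, add the sibling leaf of each of its zeros, with sign $+1$. The result is a pattern on $2(K-d)+2d=2K$ leaves whose zeros are left leaves of cherries. Hence every test is realized, and Lemma 1 completes the proof. ∎

### Proof of Theorem 3

First let $M=K$. In a design identifying the positive ensembles, all $\Phi^i$ have full spark. Put $T=[K-1]$. If $N-K+1>2^L$, there are distinct $a,b\notin T$ such that $\det[\Phi^i_T,\Phi^i_a]$ and $\det[\Phi^i_T,\Phi^i_b]$ have the same sign for every $i$. Then $\Phi^i_a=\lambda_i\Phi^i_b+\Phi^i_Tw^i$ with $\lambda_i>0$. Adding a large multiple of $\Phi_T^i\mathbf 1$ to both sides gives positive ensembles on $T\cup\{a\}$ and $T\cup\{b\}$ with equal measurements. Thus $L_+\ge\log(N-K+1)$.

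For $M>K$ we prove the following statement.

$(*)$ *There is $\kappa_K>0$ such that, if $N$ is large, $L\le\kappa_K\log^{(h)}N$, and no $\Phi^i$ has a zero column, then some $\rho\in\{0,\pm1\}^N$ with $K$ positive and $K$ negative entries is the sign vector of a kernel vector of every $\Phi^i$.*

The theorem follows by taking the positive and negative parts of these kernel vectors. We need three lemmas. A family of vectors spanning a space of dimension $r$ is *in general position in its span* if every $r$ members are independent.

**Lemma 7.** *Any family of $n$ nonzero vectors in $\mathbb R^r$ has a subfamily of size at least $n^{1/r!}$ that is in general position in its span.*

*Proof.* The case $r=1$ is trivial. For $r\ge2$, take a maximal subfamily $G$ in which any $r$ or fewer members are independent. If $|G|\ge n^{1/r}$, we are done. Otherwise, by maximality, the whole family is covered by at most $|G|^{r-1}$ proper subspaces spanned by members of $G$. One of them contains at least $n^{1/r}$ of the vectors, and induction applies. ∎

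A *submeasure* on a finite set is a monotone, subadditive function $\mu$ on its subsets with $\mu(\emptyset)=0$. The next proof follows [17]. Its bisection step is a ham sandwich theorem for non-additive set functions, in the spirit of Dol'nikov [19].

**Lemma 8.** *For each $r\ge1$ there are $\delta_r>0$ and $n_r$ with the following property. Given a submeasure $\mu$ on $E$ and a map $v:E\to\mathbb R^r$, there is a set $G$ of at most $n_r$ vectors such that every linear functional is everywhere nonnegative, or everywhere nonpositive, on some $G'\subset G$ with $\mu(v^{-1}(\operatorname{cone}G'))\ge\delta_r\mu(E)$.*

*Proof.* Write $\nu(C)=\mu(v^{-1}(C))$. For $r=1$, take a generator of the heavier closed ray. Let $r\ge2$, and put $H_\eta=\{w:\langle\eta,w\rangle\ge0\}$.

We claim that for any sets $C_1,\dots,C_{r-1}$, there is a unit vector $\eta$ such that both $H_\eta$ and $H_{-\eta}$ keep at least half of each $\nu(C_k)$. The set
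$$O_k=\{\eta\in S^{r-1}:\nu(C_k\cap H_\eta)<\nu(C_k)/2\}$$
is open, because $v^{-1}(H_\eta)$ can only shrink under small changes of $\eta$. By subadditivity it contains no antipodal pair. The Borsuk–Ulam theorem gives $\eta$ with $\operatorname{dist}(\eta,O_k^c)=\operatorname{dist}(-\eta,O_k^c)$ for all $k$. One of these two distances is zero, so both are. This proves the claim.

Start with $C_1=\dots=C_r=\mathbb R^r$. For each $s\in\{\pm1\}^r$ in turn, choose $\eta_s$ by the claim. Negate it if necessary, so that $H_{s_r\eta_s}$ keeps at least half of $\nu(C_r)$. Then replace every $C_k$ by $C_k\cap H_{s_k\eta_s}$. At the end, $\nu(C_k)\ge2^{-2^r}\mu(E)$ for all $k$.

If some $C_k$ lies in a hyperplane, apply induction to $v^{-1}(C_k)$. Otherwise let $G$ be the union of minimal generating sets of the cones $C_k$. Its size is bounded in terms of $r$, since each cone is defined by $2^r$ inequalities.

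Suppose a functional takes both strict signs on every $C_k$. Then it vanishes at an interior point $w_k$ of each. These $r$ points lie in a hyperplane, so $\sum_k\lambda_kw_k=0$ for some $\lambda\neq0$. Choose $s$ with $s_k\lambda_k\ge0$ for all $k$. Since $s_k\langle\eta_s,w_k\rangle>0$, we get $\langle\eta_s,\sum_k\lambda_kw_k\rangle>0$, a contradiction. So the generators of some $C_k$ form the required $G'$. ∎

**Lemma 9 (Same-type lemma for submeasures).** *For all $r,c\ge1$ there is $\gamma\in(0,1)$ with the following property. Let $F$ be a $c$-linear form on $\mathbb R^r$, let $\mu_j$ be a submeasure on $E_j$, and let $v_j:E_j\to\mathbb R^r$. Then there are $E_j'\subset E_j$ with $\mu_j(E_j')\ge\gamma\mu_j(E_j)$ such that $F(v_1(e_1),\dots,v_c(e_c))$ is everywhere nonnegative, or everywhere nonpositive, on $E_1'\times\dots\times E_c'$.*

*Proof.* We use induction on $c$, as in [18]. For $c=1$ take $\gamma=1/2$. For $c>1$, obtain $G$ from Lemma 8 applied to $E_1$. Apply the induction hypothesis successively to the forms $F(g,\cdot,\dots,\cdot)$ with $g\in G$. With a bounded loss, each of them has a constant weak sign on some common product $E_2'\times\dots\times E_c'$. Put
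$$\xi(w)=\sum_{E_2'\times\dots\times E_c'}F(w,v_2(e_2),\dots,v_c(e_c)).$$
For $g\in G$, the inequality $\xi(g)\ge0$ forces all terms of this sum to be nonnegative, and likewise for $\le$. Take the set $G'$ that Lemma 8 provides for $\xi$, and put $E_1'=v_1^{-1}(\operatorname{cone}G')$. ∎

We now prove $(*)$. Let $P=\log^{(h-1)}N$, so $P\le\log N$. Let $\gamma$ be the constant of Lemma 9 for $r=2^M$. Choose $\kappa_K$ so small that
$$(M!)^L\le P^{1/2}\qquad\text{and}\qquad\gamma^{-L}\le P^{1/5}.$$

*Step 1: reduction to full spark.* Applying Lemma 7 once per sensor gives $I\subset[N]$ with $\log|I|\ge\sqrt{\log N}$, on which the columns of each $\Phi^i$ are in general position in their span. Take a basis of the row space of $\Phi^i_I$ and complete it by generic rows to an $M$-row matrix. This matrix has full spark, and its kernel is contained in that of $\Phi^i_I$. So we may assume that every $\Phi^i_I$ has full spark.

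*Step 2: choice of the groups.* Since $c\le M\le ch$, we can write $M=h_1+\dots+h_c$ with $1\le h_j\le h$. Take disjoint sets $I_1,\dots,I_c\subset I$ of size $n=\lfloor|I|/c\rfloor$. For large $N$ we have $\log^{(h-1)}n\ge\sqrt P/2$.

Let $E_j$ be the set of $h_j$-subsets of $I_j$. For $E\subset E_j$, let $\mu_j(E)$ be the least number of colors needed to color $E$ so that no color class contains all $h_j$-subsets of an $(h_j+1)$-set. This is a submeasure.

The Erdős–Rado bound [20] implies that if the $k$-subsets of a large $n$-set are $q$-colored without a monochromatic $(k+1)$-set, then $\log^{(k-1)}n=O_k(q^2)$. Hence $\mu_j(E_j)=\Omega_K(P^{1/4})$.

For sensor $i$, map each $e\in E_j$ to the exterior product of the columns $\Phi^i_a$, $a\in e$, in increasing order. The determinant $\det[\Phi^i_{e_1},\dots,\Phi^i_{e_c}]$ is a $c$-linear form in these vectors, and it never vanishes. Applying Lemma 9 once per sensor leaves sets $E_j'$ with
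$$\mu_j(E_j')\ge\gamma^L\mu_j(E_j)>1$$
for large $N$. So $E_j'$ contains all $h_j$-subsets of some set $A_j\subset I_j$ of size $h_j+1$. For each $i$, we conclude that
$$\det[\Phi^i_{A_1\setminus a_1},\dots,\Phi^i_{A_c\setminus a_c}]\ \text{ has the same nonzero sign for all }a_1\in A_1,\dots,a_c\in A_c.\tag{4}$$

*Step 3: the kernel vectors.* The union $A$ of the $A_j$ has $M+c=2K$ elements, so an even number of the $A_j$ have odd size. Let $\rho$ vanish outside $A$ and alternate along each $A_j$. Let it start with $+1$ on half of the odd sets and with $-1$ on the other half. Then $\rho$ has $K$ entries of each sign.

Suppose $\Phi^i$ has no kernel vector with sign vector $\rho$. Stiemke's lemma [21] states that if $Hz=0$ has no solution with all entries positive, then $H^T\xi$ is nonnegative and nonzero for some $\xi$. Hence there is $\xi\ne0$ with $\rho[a]\langle\xi,\Phi^i_a\rangle\ge0$ for all $a\in A$.

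Let $\iota$ denote contraction with $\xi$ in the exterior algebra:
$$\iota(b_0\wedge\dots\wedge b_k)=\sum_{\ell}(-1)^\ell\langle\xi,b_\ell\rangle\ b_0\wedge\dots\wedge\widehat{b_\ell}\wedge\dots\wedge b_k .$$
If $\xi$ is orthogonal to all columns in $A_j$, let $w_j$ be the exterior product of the first $h_j$ of them. Otherwise let
$$w_j=\rho[\min A_j]\ \iota\Big(\bigwedge_{a\in A_j}\Phi^i_a\Big).$$
In both cases $\iota w_j=0$; in the second case this follows from $\iota^2=0$. Since $\rho$ alternates, $w_j$ is a combination of the exterior products over the sets $A_j\setminus a$ with nonnegative coefficients, not all zero.

By (4), $w_1\wedge\dots\wedge w_c$ is therefore a nonzero element of degree $M$. By the Leibniz rule, $\iota$ annihilates it. But contraction with a nonzero $\xi$ is injective in degree $M$. This contradiction proves $(*)$ and the theorem. ∎

## References

[1] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

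[2] S. Park, N. Y. Yu, and H.-N. Lee, "An information theoretic study for noisy compressed sensing with joint sparsity model-2," arXiv:1604.00742, 2016.

[3] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.

[4] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

[5] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] S.-H. Hsieh, W.-J. Liang, C.-S. Lu, and S.-C. Pei, "Distributed compressive sensing: Performance analysis with diverse signal ensembles," arXiv:1609.01899, 2016.

[7] J. Chiquet, Y. Grandvalet, and C. Charbonnier, "Sparsity with sign-coherent groups of variables via the cooperative-Lasso," arXiv:1103.2697, 2011.

[8] M. Basavaraju, L. S. Chandran, M. C. Golumbic, R. Mathew, and D. Rajendraprasad, "Boxicity and separation dimension," arXiv:1404.4486, 2014.

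[9] J. Spencer, "Minimal scrambling sets of simple orders," *Acta Math. Acad. Sci. Hungar.*, vol. 22, 1972.

[10] A. Girão, L. Michel, and Y. Tamitegama, "Small families of partially shattering permutations," arXiv:2407.05773, 2024.

[11] J. Choi, H. Lee, and T. Tran, "Tower heights for color-avoiding Ramsey numbers of monotone paths," arXiv:2605.12318, 2026.

[12] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[13] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, 2010.

[14] P. Erdős, A. Hajnal, and R. Rado, "Partition relations for cardinal numbers," *Acta Math. Acad. Sci. Hungar.*, vol. 16, 1965.

[15] D. Conlon, J. Fox, J. Pach, B. Sudakov, and A. Suk, "Ramsey-type results for semi-algebraic relations," *Trans. Amer. Math. Soc.*, vol. 366, 2014.

[16] J. Lawrence and L. Weinberg, "Unions of oriented matroids," *Linear Algebra Appl.*, vol. 41, 1981.

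[17] I. Bárány and P. Valtr, "A positive fraction Erdős–Szekeres theorem," *Discrete Comput. Geom.*, vol. 19, 1998.

[18] B. Bukh and A. Hubard, "Space crossing numbers," arXiv:1102.1275, 2011.

[19] V. L. Dol'nikov, "A generalization of the ham sandwich theorem," *Math. Notes*, vol. 52, 1992.

[20] P. Erdős and R. Rado, "Combinatorial theorems on classifications of subsets of a given set," *Proc. London Math. Soc.* (3), vol. 2, 1952.

[21] E. Stiemke, "Über positive Lösungen homogener linearer Gleichungen," *Math. Ann.*, vol. 76, 1915.
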